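# Trading Counterfactual Depth for Messages in Knowledge-Based Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Moses showed that a program with one counterfactual test solves the bit-transmission problem over fair links and sends at most one message over reliable ones. We determine how far this efficiency extends to the links in between. We consider deterministic protocols, counterfactuals whose antecedents are single actions, and beliefs that rank runs by their number of deviations. A program is charged for its most wasteful implementation.

Suppose a program must be correct on all links whose guarantees, beyond fairness, concern the first $T$ rounds. Where $s$ messages suffice, the best program that nests counterfactuals $k\le s$ deep sends $\Theta_s(T^{1-k/s})$ messages in the worst case. The best ratio to the optimum at depth $1\le k\le T$ is $\Theta(T/(k\log(2T/k)))$. For time-invariant links, and a fixed program whose tests use finite-state propositions and the sender's beliefs, there is a sharp threshold. Where $s$ messages within $T$ rounds suffice, depth $s$ achieves the exact optimum, and every smaller depth costs $\Omega(T)$ in the worst case.

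## 1 Introduction

One attraction of a knowledge-based program [Fagin et al. 1995] is that a single text can serve in many contexts, exploiting whatever guarantees each provides. Halpern and Moses [2004] (HM from now on) argue that doing this efficiently calls for counterfactuals. Their example is the *bit-transmission problem*, in which a sender $S$ must convey a bit to a receiver $R$. They propose the program $\mathsf{BT}^{>}$:

$$\textbf{if } B_S(\mathit{do}(S,\mathsf{skip})>\Diamond \mathit{recbit})\ \textbf{ then }\mathsf{skip}\ \textbf{ else }\mathsf{sendbit}.$$

Thus $S$ stays silent when it believes that the bit would arrive even if it stayed silent. HM show that this program works over a *fair* link, which promises delivery only to a sender that keeps trying forever. They also show that over a reliable link, every implementation sends at most one message. Halpern and Petride [2007] use the same idea to save messages in global function computation.

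Many links lie between these extremes. Suppose that losses are confined to a single outage of at most 100 rounds. Two messages sent 100 rounds apart are then enough. Now consider the protocol that sends at times $0,1,\ldots,100$, and gives up for good if it ever misses one of them. Each of its messages passes the test of necessity, since omitting it would leave a sequence short enough to be lost. So this protocol implements $\mathsf{BT}^>$, and it sends 101 messages.

To notice the waste, $S$ must reason along the following lines: "Had I sent only one message, then had I sent one more at the right moment, the bit would have arrived." This involves one counterfactual inside another. The HM framework allows such nesting, although their programs do not use it. Is nesting really needed, or would a cleverer test do? Is some program efficient over every link?

We answer these questions with matching upper and lower bounds. As in HM's examples, protocols are deterministic and every antecedent is a single action. We use a closeness order and a ranking that HM propose: after a deviation the sender resumes its protocol, and runs with fewer deviations are more plausible. The *depth* of a program is the nesting depth of its counterfactuals. Its *cost* over a link is the largest number of messages sent by any implementation, which is the quantity that HM bound.

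We first confirm that counterfactuals are needed at all. HM show that several attempts to avoid them fail. We show that no knowledge-based program has the two properties that they establish for $\mathsf{BT}^>$ (Proposition 3.1).

We then consider *stationary* links, whose guarantees are invariant under shifts in time. For these links we restrict attention to *regular* programs, whose primitive propositions are finite-state and which mention $R$'s beliefs only about the bit. Suppose that $s$ messages within $T$ rounds suffice. Among regular programs correct on all stationary links, the best worst-case cost as $T$ grows is as follows (Theorem 3.7).

| Depth | $0$ | $1,\ldots,s-1$ | $s$ |
|---|---|---|---|
| Cost | infinite | $\Theta(T)$ | the optimum |

The one-message guarantee of HM corresponds to $s=1$. Each further message needs a further level of nesting. A program that is one level short does no better, up to a constant factor, than sending in every round until delivery is certain.

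Finally, we consider links with *horizon* $T$, whose guarantees beyond fairness are arbitrary but concern only the first $T$ rounds. Now a program may use any primitive propositions and the beliefs of both agents, and it may depend on $T$. Among programs correct on all these links, the best cost at depth $k\le s$, over links where $s$ messages suffice, is $\Theta_s(T^{1-k/s})$. The best ratio of cost to optimum at depth $1\le k\le T$ is $\Theta(T/(k\log(2T/k)))$ (Theorem 3.12). Hence no fixed depth bounds the cost by any function of the optimum, and a constant ratio requires depth linear in $T$. To our knowledge, these are the first bounds relating the nesting of counterfactuals to the efficiency of programs.

The proofs view an implementation as a certificate. A protocol that sends many messages must show, through its behavior after deviations, that few would not have done. A test of depth $k$ can inspect only runs with at most $k$ deviations. However, one deviation can trigger many messages, and its timing can say which ones. The upper bounds exploit this freedom, and the lower bounds measure it.

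Section 2 sets up the model, Section 3 proves the results, and Section 4 discusses the role of the assumptions.

## 2 Giving semantics to programs over unreliable links

We recall the part of the HM framework that we need. We write $[T]=\{0,\ldots,T-1\}$, and $\log$ is to base 2.

The system is synchronous. At each time, $S$ performs $\mathsf{skip}$ or $\mathsf{sendbit}$, and $R$ only listens. The local state of $S$ consists of the bit, the time, and its past actions. That of $R$ consists of the time and what it has received when. Messages are not reordered, which we take to mean that they wait in a FIFO queue. The environment decides when, if ever, each is delivered.

In HM's reliable context $\gamma_2$, a run is admissible if every message is delivered. In their fair context $\gamma_3$, the only requirement is that if infinitely many messages are sent, then infinitely many, and hence all, are delivered.

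The *schedule* of a run is the set of times at which $S$ sends. A *link* is a family $F$ of subsets of $\mathbb N$ that is closed under supersets, contains every infinite set, and does not contain $\emptyset$. Its members are the *sufficient* schedules. A run is *admissible over $F$* if it is admissible in $\gamma_3$ and, if its schedule is in $F$, some message is delivered. The link $F_\infty$ consisting of the infinite sets gives exactly $\gamma_3$, and every run of $\gamma_2$ is admissible over every link. Let $\mathrm{opt}(F)$ be the least size of a member of $F$.

We use two simple facts throughout.

- Every finite history extends to an admissible run, whatever $S$ does later.
- With schedule $A$, the first delivery can occur at any time after $\min A$. It can fail to occur exactly if $A\notin F$.

A *protocol* $P$ assigns one action to each local state of $S$. A run *deviates* from $P$ at time $t$ if the action of $S$ at $t$ is not the one that $P$ assigns. The number of deviations in $r$, written $\mathrm{dev}_P(r)$, depends only on the bit and the schedule. The *runs of $P$* are the admissible runs with no deviations. They have one schedule for each value of the bit.

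Formulas are built from primitive propositions and the formulas $\mathit{do}(S,\mathsf a)$, using Boolean connectives, $\bigcirc$ (next), $\Diamond$ (eventually) and its dual $\Box$, the belief operators $B_S$ and $B_R$, and counterfactuals $\mathit{do}(S,\mathsf a)>\varphi$. A primitive proposition is a property of global states, interpreted in the same way over all links. For example, $\mathit{recbit}$ says that $R$ has received a message. The *depth* of a formula is the nesting depth of $>$. No other operator counts toward it.

Given $F$ and $P$, formulas are evaluated at points $(r,t)$, where $r$ is any run admissible over $F$. The formula $\mathit{do}(S,\mathsf a)$ holds if $S$ performs $\mathsf a$ at time $t$ of $r$. The two clauses that involve other runs are these.

- $B_i\varphi$ holds at $(r,t)$ if $\varphi$ holds at $(r',t)$ for every $r'$ that minimizes $\mathrm{dev}_P$ among the admissible runs in which $i$ has the same local state at time $t$.
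- $\mathit{do}(S,\mathsf a)>\varphi$ holds at $(r,t)$ if $\varphi$ holds at $(r',t)$ for every *closest* run $r'$. If $S$ performs $\mathsf a$ at $(r,t)$, the only closest run is $r$. Otherwise the closest runs are the admissible runs that agree with $r$ up to time $t$, in which $S$ performs $\mathsf a$ at $t$ and follows $P$ afterwards.

In HM's terms, we use the ranking generator $\sigma^*$ and the order generator that takes their whole set $\mathtt{close}$ at every point. They state their guarantees for a class of generators containing this pair. Our lower bounds therefore also constrain any guarantee stated for that class.

A *program* $\mathsf{Pg}$ has the form **if** $B_S\psi$ **then** $\mathsf{skip}$ **else** $\mathsf{sendbit}$, and its depth is that of $\psi$. A protocol $P$ *implements* $\mathsf{Pg}$ over $F$ if, at every point of every run of $P$, the sender skips exactly when $B_S\psi$ holds. Since finite histories extend to admissible runs, this is what HM call de facto implementation.

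The problem is *solved* by $P$ if $\Diamond B_R(\mathit{bit})$ holds in all its runs, where $B_R(\mathit{bit})$ says that $R$ believes the correct value of the bit. Over our links, $B_R(\mathit{bit})$ is equivalent to $\mathit{recbit}$. Indeed, a message reveals the bit, while silence so far is compatible with runs of $P$ for both values. So $P$ solves the problem exactly if both of its schedules are in $F$, and $\mathrm{opt}(F)$ is the least number of messages with which this can be done.

A program is *correct on $F$* if it has an implementation over $F$ and all its implementations solve the problem. We write $\mathrm{cost}(\mathsf{Pg},F)$ for the supremum of the number of messages sent in a run of an implementation. These are the criteria of HM's Theorems 3.4 and 3.11.

We abbreviate $\mathit{do}(S,\mathsf{sendbit})$ by $\mathit{send}$, and $\neg(\mathit{do}(S,\mathsf a)>\neg\varphi)$ by $\langle\mathsf a\rangle\varphi$. The latter says that $\varphi$ holds in some closest run. We also define

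$$\mathit{more}_0=\Diamond\mathit{send},\qquad \mathit{more}_{j+1}=\Diamond(\mathit{send}\wedge\bigcirc\mathit{more}_j).$$

Thus $\mathit{more}_j$ has depth 0 and says that more than $j$ messages are sent from now on.

## 3 Counterfactual Depth and Messages

### 3.1 What a Test Can See

A knowledge-based program has no counterfactuals, and its tests are evaluated in the system consisting of the runs of the protocol. This system need not reveal what the link guarantees.

**Proposition 3.1.** *If $P$ de facto implements a knowledge-based program in $\gamma_3$ and solves the problem there, then $P$ de facto implements the same program in $\gamma_2$, where it sends infinitely many messages in every run.*

**Proof.** Both schedules of $P$ are in $F_\infty$, so they are infinite. Every run of $P$ in $\gamma_3$ therefore delivers all its messages. Hence $P$ has the same runs in $\gamma_2$ as in $\gamma_3$, and every test has the same value in the two systems. ∎

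Each level of nesting lets a test see one more deviation. Call a schedule *$k$-near $P$* if, for at least one value of the bit, it has at most $k$ deviations from $P$.

**Lemma 3.2.** *Suppose that the links $F$ and $F'$ agree on all schedules that are $k$-near $P$, and that $\mathsf{Pg}$ has depth at most $k$. Then $P$ implements $\mathsf{Pg}$ over $F$ if and only if it does so over $F'$.*

**Proof.** A run with at most $k$ deviations is admissible over $F$ exactly if it is admissible over $F'$. We show by induction on $\varphi$ that, if $r$ is admissible and $\mathrm{dev}_P(r)+\mathrm{depth}(\varphi)\le k$, then $\varphi$ has the same value at $(r,t)$ over both links. The atomic, Boolean and temporal cases involve only $r$.

For $B_i\varphi$, the run $r$ is itself one of those over which the minimum is taken. So the minimizing runs have at most $\mathrm{dev}_P(r)$ deviations. They are thus the same over both links, and the induction hypothesis applies to them.

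For $\mathit{do}(S,\mathsf a)>\varphi$, each closest run has at most $\mathrm{dev}_P(r)+1\le k-\mathrm{depth}(\varphi)$ deviations. Again these runs are the same over both links, and the induction hypothesis applies.

The lemma follows by taking $\mathrm{dev}_P(r)=0$. ∎

For the upper bounds, it is convenient to write a specification and then turn it into a program.

**Lemma 3.3.** *For every formula $\chi$ there is a program $\mathsf{Pg}[\chi]$ of the same depth such that, over every link, $P$ implements $\mathsf{Pg}[\chi]$ exactly if $\chi$ holds at time 0 of all runs of $P$.*

**Proof.** Let $\eta$ be $(\mathit{time}=0\Rightarrow B_S\chi)$, and use the test $B_S(\neg\mathit{send}\Leftrightarrow\eta)$. On runs of $P$, the local state of $S$ determines both $\mathit{send}$ and $\eta$. So on these runs the test is equivalent to $\neg\mathit{send}\Leftrightarrow\eta$. This formula has the same value as $\neg\mathit{send}$ exactly when $\eta$ is true. Finally, $\eta$ holds at all points of runs of $P$ exactly if $\chi$ holds at all their initial points. ∎

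### 3.2 Analysis of Stationary Links

A link $F$ is *stationary* if, for every $A$, we have $A\in F$ exactly when $\{t+1:t\in A\}\in F$. Examples are $F_\infty$, the outage link of the introduction, and the links $F_m=\{A:|A|\ge m\}$ for $m\ge1$.

A program is *regular* if it satisfies two conditions. First, $B_R$ occurs only in $B_R(\mathit{bit})$. Second, each primitive proposition is either $\mathit{recbit}$ or a property of the bit and the past actions of $S$ that a finite automaton can recognize. Both of HM's counterfactual programs are regular, and propositions such as $\mathit{time}=5$ and $\#\mathit{messages}=0$ are allowed.

At depth 1 we can say "send in every round until delivery is certain".

**Lemma 3.4.** *There is a regular program of depth 1 that is correct on every link $F$ and has cost at most $T$ whenever $[T]\in F$.*

**Proof.** Take $\mathsf{Pg}[\chi]$, where $\chi$ is

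$$\Diamond\mathit{recbit}\ \wedge\ \Box(\neg\mathit{send}\Rightarrow\bigcirc\neg\mathit{send})\ \wedge\ \Box\big(\mathit{send}\Rightarrow\neg B_S(\mathit{do}(S,\mathsf{skip})>\Diamond\mathit{recbit})\big).$$

Every implementation solves the problem, by the first conjunct. If it sends at time $t$, then it has sent at all earlier times by the second, and $[t]\notin F$ by the third. So $t<T$ whenever $[T]\in F$.

Conversely, $\chi$ holds for the protocol that sends at time $t$ exactly if $[t]\notin F$ and it has sent at all earlier times. ∎

Giving up after a single omission is the device of HM's protocol $P^\omega$. The next program uses a protocol that falls silent after a deviation, so that further deviations can try out schedules one message at a time.

**Lemma 3.5.** *For every $s\ge1$ there is a regular program of depth $s$ that is correct on every stationary link $F$ and has cost $\mathrm{opt}(F)$ whenever $\mathrm{opt}(F)\le s$.*

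**Proof.** Define

$$\begin{aligned}
\mathit{lost}_0&=\Box(\neg\mathit{send}\wedge\neg\mathit{recbit}),\\
\mathit{lost}_{i+1}&=\mathit{lost}_0\wedge\Box\langle\mathsf{sendbit}\rangle\bigcirc\mathit{lost}_i,\\
\mathit{few}_j&=\langle\mathsf{skip}\rangle\bigcirc(\mathit{send}\wedge\bigcirc\mathit{lost}_{j-1}).
\end{aligned}$$

Take $\mathsf{Pg}[\chi]$ for $\chi=\Diamond\mathit{recbit}\wedge\bigwedge_{j=1}^s(\mathit{more}_j\Rightarrow\mathit{few}_j)$. It has depth $s$, and all its implementations solve the problem.

Suppose that $\mathit{lost}_i$ holds at $(r,t)$, and let $Z$ be the set of sending times in $r$ before $t$. We claim that $Z\cup Y\notin F$ for every $Y\subseteq[t,\infty)$ with $|Y|\le i$. We use induction on $i$. If $Y$ is empty, then $r$ itself is an admissible run with schedule $Z$ and no delivery. Otherwise let $u=\min Y$. Some closest run at $(r,u)$ has sending times $Z\cup\{u\}$ before $u+1$ and satisfies $\mathit{lost}_{i-1}$ at time $u+1$. The induction hypothesis, applied there to $Y\setminus\{u\}$, proves the claim.

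It follows that if $\mathit{few}_j$ holds at time 0, then no set with least element 1 and size at most $j$ is in $F$. By stationarity, $\mathrm{opt}(F)>j$. So if $j=\mathrm{opt}(F)\le s$, then $\chi$ forces $\neg\mathit{more}_j$, and the cost is as stated.

It remains to find an implementation. Choose $X\in F$ of size $\mathrm{opt}(F)$ with $\min X=0$. Let $P$ send at time 0. If $S$ did send at time 0, then $P$ sends at the remaining times in $X$. If not, then $P$ sends at time 1 and never again.

Suppose that $\mathit{more}_j$ holds at time 0 of a run of $P$. Then no schedule of size at most $j$ is sufficient. Consider an admissible run with no deliveries that skips at time 0. Suppose that it sends at most $j-i$ messages, all before some time $t\ge2$. Then $\mathit{lost}_i$ holds at time $t$, by induction on $i$. Indeed, if $i\ge 1$, adding one send at any time $u\ge t$ and delivering nothing gives a closest run of the same kind for $i-1$ and $u+1$. Applying this to the run with schedule $\{1\}$ gives $\mathit{few}_j$. Thus $\chi$ holds. ∎

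Could a program of smaller depth do as well? Lemma 3.2 alone does not rule this out, since a protocol can respond to a deviation at time $t$ by trying the $t$th pattern in a list of all finite patterns. We show that a regular program cannot *force* its implementations to behave in this way, because it always has one with few states. The use of tree automata to obtain finite-state implementations follows van der Meyden and Vardi [1998].

We need two standard facts [Rabin 1969; Emerson and Jutla 1991; see Thomas 1997, Section 6]. Every sentence of monadic second-order logic (MSO) about labeled infinite binary trees is equivalent to a nondeterministic parity tree automaton. If such an automaton accepts some tree, then it accepts a tree by a run that always uses the same transition, including the same label, at nodes carrying the same state.

**Lemma 3.6.** *Let $\mathsf{Pg}$ be a regular program of depth at most $k$, where $k\ge1$, that is correct on $F_m$ for every finite $m\ge1$. There is a constant $c$ with the following property. For every $m\ge1$, some stationary link $F'$ has a sufficient schedule of $k+1$ times in $[0,2ck(m+1)]$, and yet $\mathrm{cost}(\mathsf{Pg},F')\ge m$.*

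**Proof.** Replace $B_R(\mathit{bit})$ by $\mathit{recbit}$. Identify a history of actions of $S$ with a node $h\in\{0,1\}^*$, where 1 stands for $\mathsf{sendbit}$. Label $h$ with three bits $(p_0(h),p_1(h),f(h))$. Here $p_b(h)$ is the action of a protocol when the bit is $b$. The intended meaning of $f(h)=1$ is that $h$ contains at least $m$ ones.

Describe a run by its bit $b$, its branch $\alpha$, and the node $\delta$ of $\alpha$ at which the first delivery occurs, if there is one. With the intended $f$, such a description belongs to an admissible run over $F_m$ exactly if either $\delta$ contains a 1, or $\delta$ is absent and $f=0$ along $\alpha$. A point is described by a further node $h$ of $\alpha$.

By induction, the truth of each subformula of the test depends only on this description and is definable in MSO. This is clear for the primitive propositions, for $\mathit{do}(S,\mathsf a)$, and for the Boolean and temporal operators. The remaining cases are as follows.

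- $B_S$ quantifies over the admissible descriptions with bit $b$ whose branch passes through $h$ and obeys $p_b$ from $h$ on.
- A counterfactual with a true antecedent reduces to its consequent.
- A counterfactual with a false antecedent quantifies over the admissible descriptions with bit $b$ whose branch leaves $\alpha$ at $h$ and then obeys $p_b$. Their first delivery is at $\delta$ if $\delta$ is a prefix of $h$, and otherwise is absent or comes after $h$.

So there is an MSO sentence, independent of $m$, which for the intended $f$ says that $(p_0,p_1)$ implements $\mathsf{Pg}$ over $F_m$. Let $c$ be the number of states of an equivalent parity tree automaton.

Take the product of this automaton with a counter that counts ones up to $m$ and enforces the intended $f$. The product has $n=c(m+1)$ states. It accepts some tree, since $\mathsf{Pg}$ has an implementation over $F_m$. By the second fact above, some implementation $P$ is computed by a deterministic automaton with at most $n$ states that reads the actions of $S$. Its state includes the counter and determines the next action for each bit. By correctness, both schedules of $P$ have at least $m$ elements.

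Fix a bit and a schedule $Z$ with $|Z|<m$. We claim:

$(*)$ If $Z$ has no deviation in $[u,u+n)$, then following $Z$ before time $u$ and $P$ from then on produces no message at any time $t\ge u+n$.

Two of the states at times $u,\ldots,u+n$ are equal, so from time $u+n$ on the automaton is going around a cycle. The counter never decreases, so it is constant on this cycle, and its value is at most $|Z|<m$. Hence the cycle contains no send. This proves $(*)$.

Now suppose that $Z$ contains times $z_0<\cdots<z_k$ with consecutive differences at least $2n$. There is a deviation in $[0,n)$, for otherwise $(*)$ with $u=0$ would give $P$ a schedule with fewer than $m$ elements. For each $i\ge1$ there is also a deviation in $[z_i-n,z_i]$. Indeed, if there is none in $[z_i-n,z_i)$, then by $(*)$ the send at $z_i$ is one. These $k+1$ intervals are disjoint. Since the bit was arbitrary, $Z$ is not $k$-near $P$.

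Let $F'$ consist of the sets that have at least $m$ elements, or have $k+1$ elements pairwise at least $2n$ apart. This is a stationary link containing $\{0,2n,\ldots,2kn\}$. We have just shown that it agrees with $F_m$ on the schedules $k$-near $P$. By Lemma 3.2, $P$ implements $\mathsf{Pg}$ over $F'$. ∎

The link $F'$ describes a familiar failure model: fewer than $m$ messages are lost, in at most $k$ outages of bounded length.

Let $W(\mathsf{Pg},s,T)$ be the supremum of $\mathrm{cost}(\mathsf{Pg},F)$ over the stationary links $F$ that have a sufficient schedule $A\subseteq[T]$ with $|A|\le s$. The following theorem collects the results for stationary links.

**Theorem 3.7.** *Fix $s\ge1$, and consider regular programs that are correct on all stationary links.*

*(a) Every such program of depth 0 has $W(\mathsf{Pg},s,T)=\infty$ for all $T\ge1$.*

*(b) Every such program of depth less than $s$ has $W(\mathsf{Pg},s,T)=\Omega(T)$, with a constant that depends on the program. Some such program of depth 1 has $W(\mathsf{Pg},s,T)\le T$.*

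*(c) Some such program of depth $s$ has cost $\mathrm{opt}(F)$ on every stationary link with $\mathrm{opt}(F)\le s$.*

**Proof.** For (a), take an implementation over $F_\infty$. Its schedules are infinite, so Lemma 3.2 with $k=0$ shows that it is also an implementation over $F_1$.

For (b), by (a) we may assume that the depth $k$ is positive. Apply Lemma 3.6 with $m=\lfloor (T-1)/(2ck)\rfloor-1$, for large $T$. The upper bound is Lemma 3.4.

Part (c) is Lemma 3.5. ∎

### 3.3 Analysis of Links with a Horizon

A link $F$ has *horizon $T$* if $[T]\in F$ and a finite set $A$ is in $F$ exactly when $A\cap[T]$ is. We now drop the assumption that programs are regular, and we let them depend on $T$. The lower bound combines Lemma 3.2 with the usual counting bound for covering designs.

**Lemma 3.8.** *Let $1\le s\le T$ and $N=\sum_{i\le k}\binom Ti$. If $\mathsf{Pg}$ has depth at most $k$ and is correct on all links of horizon $T$, then some such link $F'$ has $\mathrm{opt}(F')\le s$ and $\mathrm{cost}(\mathsf{Pg},F')\ge T/(2N)^{1/s}$.*

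**Proof.** Let $m=\lceil T/(2N)^{1/s}\rceil$. Let $F$ consist of the infinite sets and the sets with at least $m$ elements in $[T]$. Take an implementation $P$ over $F$. Both of its schedules have at least $m$ elements.

The set $Z\cap[T]$ is determined by the bit and the times before $T$ at which $Z$ deviates from $P$. So at most $2N$ sets $Z\cap[T]$ arise from schedules $k$-near $P$. Each of them with fewer than $m$ elements has at most

$$\binom{m-1}{s}\le\Big(\frac{m-1}{T}\Big)^s\binom Ts<\frac1{2N}\binom Ts$$

subsets of size $s$. Hence there is a set $A\subseteq[T]$ of size $s$ such that every $k$-near schedule containing $A$ is already in $F$.

Let $F'$ be $F$ together with all supersets of $A$. It has horizon $T$, and $\mathrm{opt}(F')\le s$. By Lemma 3.2, $P$ implements $\mathsf{Pg}$ over $F'$. ∎

The next lemma shows that such an uncovered set is the only obstacle. Let $P$ be a protocol whose choices do not depend on the bit. Say that $P$ *$k$-refutes* $A\subseteq[T]$ over $F$ if $A$ is contained in an insufficient schedule that deviates from $P$ at most $k$ times, all before $T$.

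**Lemma 3.9.** *Let $\beta:\{1,\ldots,T\}\to\mathbb N\cup\{\infty\}$. Suppose that every link of horizon $T$ has a bit-independent protocol, with a sufficient schedule $X$, that $k$-refutes every nonempty $A\subseteq[T]$ with $\beta(|A|)<|X|$. Then some program of depth at most $k$ is correct on every link $F$ of horizon $T$ and has cost at most $\beta(\mathrm{opt}(F))$.*

**Proof.** For $A\subseteq[T]$, $0\le i\le k$ and $0\le t\le T$, define formulas of depth at most $i$ by backward induction on $t$. Let $\mathit{miss}^A_{i,T}=\Box\neg\mathit{recbit}$. For $t<T$, let $\mathit{step}^A_{i,t}$ be $\bigcirc\mathit{miss}^A_{i,t+1}$, conjoined with $\mathit{send}$ if $t\in A$. Let

$$\mathit{miss}^A_{i,t}=\mathit{step}^A_{i,t}\ \vee\ \langle\mathsf{skip}\rangle\mathit{step}^A_{i-1,t}\ \vee\ \langle\mathsf{sendbit}\rangle\mathit{step}^A_{i-1,t},$$

omitting the last two disjuncts if $i=0$. Take $\mathsf{Pg}[\chi]$ for

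$$\chi=\Diamond\mathit{recbit}\wedge\bigwedge_A\big(\mathit{more}_{\beta(|A|)}\Rightarrow\neg B_S\neg\mathit{miss}^A_{k,0}\big),$$

where $A$ ranges over the nonempty subsets of $[T]$ with $\beta(|A|)$ finite.

Suppose that $\mathit{miss}^A_{i,t}$ holds at $(r,t)$. By backward induction, some admissible run agrees with $r$ up to time $t$, sends at all times in $A\cap[t,T)$, and delivers nothing. So $\mathit{miss}^A_{k,0}$ is false at time 0 if $A\in F$. Taking $A\subseteq[T]$ to be a sufficient set of size $\mathrm{opt}(F)$ gives the bound on the cost. Every implementation solves the problem, by the first conjunct.

Now let $P$ be the protocol in the hypothesis. Suppose that it $k$-refutes $A$ by a schedule $Z$ with deviations at $t_1<\cdots<t_p$. Fix the bit. For $0\le l\le p$, choose an admissible run $r_l$ that deviates exactly at $t_1,\ldots,t_l$ and has no delivery up to time $T$. Since $Z\notin F$, we can choose $r_p$ to have no delivery at all.

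Then $r_0$ is a run of $P$, and $r_l$ is a closest run at $(r_{l-1},t_l)$ for the action that $Z$ takes at $t_l$. By backward induction, $\mathit{miss}^A_{k-l,t}$ holds at $(r_l,t)$, where $l$ is the number of deviations of $Z$ before $t$. In particular, $\mathit{miss}^A_{k,0}$ holds at $(r_0,0)$. Hence $\chi$ holds at time 0 of all runs of $P$. ∎

All protocols in the next two proofs ignore the bit and are silent from time $T$ on. In the first proof, each deviation does two jobs. Its approximate time locates one element of the set to be refuted, and its exact time carries part of a description of the later elements.

**Lemma 3.10.** *Let $1\le k\le s\le T$ and $M=(s+1)^2\lceil T^{1-k/s}\rceil+k$. Some program of depth at most $k$ is correct on every link $F$ of horizon $T$ and has cost at most $M$ whenever $\mathrm{opt}(F)\le s$.*

**Proof.** Apply Lemma 3.9 with $\beta(i)=M$ for $i\le s$ and $\beta(i)=\infty$ otherwise. If $\mathrm{opt}(F)\le M$, a protocol that follows an optimal schedule has nothing to refute. So assume that $\mathrm{opt}(F)>M$. We need a protocol with a sufficient schedule that $k$-refutes all subsets of $[T]$ of size at most $s$.

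Let $L=\lceil T^{1-k/s}\rceil$ and $H=(s+1)L$. Note that $T>M>H$. Divide $[T]$ into consecutive blocks $I_0,\ldots,I_{n-1}$ of length $H$, the last possibly shorter. Then $n\le 2T/H\le T/L\le T^{k/s}$, so $n^{s-k}\le L^k$. Fix a surjection

$$\mathrm{dec}:[L]^k\to[n]^{s-k}.$$

Let $t^*$ be the largest $t\in[H,T)$ such that $I_0\cup[t,T)\in F$, and put $X=I_0\cup[t^*,T)$. Such a $t$ exists because $[T]\in F$. Also $X\setminus\{t^*\}\notin F$, by maximality or, if $t^*=T-1$, because $|I_0|\le M$.

As long as no deviation has occurred at a time before $t^*$, the protocol $P$ sends at the times in $X$. After such a deviation, it sends exactly at the times in *open* blocks. Blocks become open as follows.

- $I_0$ is open from the start.
- Each of the first $k$ deviations opens the block, if any, following the one in which it occurs.
- When $k$ deviations have occurred, at times $u_1<\cdots<u_k$, the blocks listed in $\mathrm{dec}(u_1\bmod L,\ldots,u_k\bmod L)$ are also opened.

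Let $A\subseteq[T]$ with $|A|\le s$. If $A$ has no element in $[H,t^*]$, then $A\subseteq X\setminus\{t^*\}$. This is an insufficient schedule with one deviation.

Otherwise, let $i_1<\cdots<i_p$ be the positive indices of the blocks that meet $A$. Then $1\le p\le s$, and $I_{i_1}$ begins no later than $t^*$. For each $l\le\min(p,k)$, choose a time $u_l\in I_{i_l-1}\setminus A$. This block contains $s+1$ times in each residue class modulo $L$, so we can prescribe $u_l\bmod L$ freely. If $p\ge k$, prescribe the residues so that $\mathrm{dec}$ returns $i_{k+1},\ldots,i_p$, padded with zeros.

Let $Z$ be the schedule that deviates exactly at the chosen times. We have $u_1<t^*$. The blocks that become open are $I_0,I_{i_1},\ldots,I_{i_p}$, and each is open by the time it begins. Since the deviations avoid $A$, it follows that $A\subseteq Z$. Moreover $|Z|\le(s+1)H+k=M$, so $Z$ is insufficient. ∎

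To compete with the optimum on all links at once, we put the signals in an initial stretch of the schedule. They must avoid the set being refuted, which the protocol does not know. This is the problem of writing to a memory with defective cells [Kuznetsov and Tsybakov 1974], and we use the standard random-coloring solution.

**Lemma 3.11.** *Let $1\le k\le T$, and let $L$ be the least integer with $L\ge256$ and $L\log L\ge 8T/k$. Some program of depth at most $k$ is correct on every link $F$ of horizon $T$ and has cost at most $3L\cdot\mathrm{opt}(F)$.*

**Proof.** Apply Lemma 3.9 with $\beta(i)=3Li$. Let $Y\subseteq[T]$ be a sufficient schedule of size $\mathrm{opt}(F)$. Define $j\ge0$ by $2jL<|Y|\le2(j+1)L$, and put $X=Y\cup[jL]$. Since $|X|\le3(j+1)L$, it is enough to refute the nonempty sets $A\subseteq[T]$ with $|A|\le j$. Every schedule of size at most $2jL$ is insufficient.

First suppose that $j<k$. Let $P$ follow $X$ until the first deviation and be silent afterwards. In the schedule $A$ itself, every deviation after the first is at an element of $A$. So there are at most $j+1\le k$ deviations, and $A$ is refuted.

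Now suppose that $j\ge k$. Divide $[T]$ into $n=\lceil T/L\rceil$ blocks of length at most $L$. Then $j\le n$, and the choice of $L$ gives $n\le T/L+1\le(k/4)\log L$. Color each $k$-element subset of $[jL]$, independently and uniformly, with one of the $2^n$ sets of blocks. Call $A$ *served* if some $k$-element subset of $[jL]\setminus A$ is colored with the set of blocks that meet $A$.

If $|A|\le j$, then $[jL]\setminus A$ has at least $k(L-1)$ elements, and hence at least $(L-1)^k$ subsets of size $k$. The number of such sets $A$ is at most $(eT/n)^n\le(eL)^n$. So the probability that one of them is not served is at most

$$\exp\big(n\ln(eL)-(L-1)^k2^{-n}\big).$$

This is less than 1, because $n2^n\le4^n\le L^{k/2}$ and $\big((L-1)/\sqrt L\big)^k>\ln(eL)$ for $L\ge256$. Fix a coloring that serves every such $A$.

The protocol $P$ prescribes sending throughout $[jL]$, whatever has happened. From time $jL$ on, it acts according to the set $U$ of times in $[jL]$ at which $S$ skipped. If $U$ is empty, it follows $Y$. If $|U|=k$, it sends in the blocks that make up the color of $U$. Otherwise it is silent. Its own schedule is $X$.

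If $U$ serves $A$, then the schedule that deviates exactly at $U$ contains $A$ and has at most $jL+jL$ elements. So it is insufficient, and $A$ is refuted. ∎

We can now put the bounds together. Consider the programs of depth at most $k$ that are correct on all links of horizon $T$. Let $M_k(s,T)$ be the least worst-case cost that such a program achieves on the links of horizon $T$ with $\mathrm{opt}(F)\le s$. Let $\rho_k(T)$ be the least worst-case value of $\mathrm{cost}(\mathsf{Pg},F)/\mathrm{opt}(F)$ on all links of horizon $T$.

**Theorem 3.12.** *For $1\le k\le s\le T$,*

$$\tfrac14\,T^{1-k/s}\ \le\ M_k(s,T)\ \le\ (s+1)^2\lceil T^{1-k/s}\rceil+k.$$

*For $1\le k\le T$, with absolute implied constants,*

$$\rho_k(T)=\Theta\Big(\frac{T}{k\log(2T/k)}\Big).$$

**Proof.** In Lemma 3.8 we have $N\le T^k+1\le2T^k$, which gives the lower bound on $M_k$. The upper bound is Lemma 3.10.

For the ratio, put $s=\lceil\log 2N\rceil$. Since $N\le(eT/k)^k$, we have $s\le4k\log(2T/k)$. If $s\le T$, Lemma 3.8 gives a link with optimum at most $s$ and cost at least $T/2$. So $\rho_k(T)\ge T/(2s)$. If $s>T$, this inequality holds because $\rho_k(T)\ge1$. The upper bound follows from Lemma 3.11, in which $L=O\big(T/(k\log(2T/k))\big)$. ∎

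## 4 Discussion

HM compare implementations of their programs with equilibria of games. In those terms, $\rho_k(T)$ is the best price of anarchy [Koutsoupias and Papadimitriou 1999] that a program of depth $k$ can enforce. The lower bounds allow a shallow program to have efficient implementations. What it cannot do is exclude the wasteful ones while remaining correct on the other links.

Our upper bounds evaluate beliefs only on runs of the protocol. They therefore hold for every ranking that gives rank 0 to exactly those runs. The programs themselves check a proposed behavior and give little guidance for finding it, and those of Section 3.3 can be long. It would be useful to have more readable programs with the same guarantees.

The lower bounds depend on each counterfactual opening up only one new choice for the sender. There are three ways to escape this, and our results do not cover them.

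- An antecedent could describe a whole schedule. HM's condition that orders respect protocols does not determine the closest runs for such antecedents.
- A nondeterministic protocol could permit many schedules without further deviations.
- A ranking could treat all deviant runs as equally plausible, so that after one deviation the belief operator ranges over all futures.

We also do not know whether Theorem 3.7(b) survives if tests may use arbitrary beliefs of the receiver. Since $R$ has a clock, its beliefs compare different branches at the same time, which the translation in Lemma 3.6 does not handle. Theorem 3.12 has no such restriction.
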